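\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\qA}{q_{\mathrm{AMP}}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\one}{\mathbf{1}}

\title{Separation of Approximate Message Passing and\\ Polynomials of Arbitrary Degree in\\ Heavy-Tailed Rank-One Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\btheta\in\R^n$ from $\bY=\btheta\btheta^{\mathsf T}/\sqrt n+\bZ$, where $\bZ$ is Gaussian and the entries of $\btheta$ are i.i.d.\ with nonzero mean and finite variance. For sub-Gaussian priors, Montanari and Wein proved that polynomials of large constant degree and approximate message passing (AMP) have the same optimal mean squared error. They expected a weaker tail assumption to suffice.

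We find the limit of this equivalence and show that, beyond it, raising the degree may not help at all. For a class of priors that includes power laws and the lognormal, we prove a lower bound on the error of polynomials of \emph{arbitrary} degree. If an explicit scalar recursion has a single fixed point, as it does at large signal strength, then constant degree approaches this bound and AMP is strictly more accurate. For every prior we compute the error at large constant degree. It equals that of AMP if and only if the prior convolved with a Gaussian has all moments and is determined by them. Finally, we construct priors with nearly exponential tails for which AMP is almost exact, while polynomials of every degree are almost uninformative.
\end{abstract}

\section{Introduction}

Evidence for statistical-computational gaps usually takes the form of a lower bound against a restricted class of algorithms. Such evidence is more persuasive when different classes lead to the same prediction, so it is important to know when they do. This paper answers that question, in one basic model, for approximate message passing (AMP) \cite{BM11} and low-degree polynomial (Low-Deg) estimators \cite{SW22}.

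The model is symmetric rank-one estimation:
\begin{equation}\label{eq:model}
\bY=\frac1{\sqrt n}\btheta\btheta^{\mathsf T}+\bZ,\qquad \theta_1,\dots,\theta_n\sim_{iid}\pi .
\end{equation}
The symmetric matrix $\bZ$ is independent of $\btheta$. Its entries $(Z_{ij})_{i\le j}$ are independent centered Gaussians, of variance $1$ off the diagonal and $2$ on it. The prior $\pi$ does not depend on $n$. Writing $\Theta\sim\pi$, \emph{we assume throughout} that
\[
m:=\E\Theta\ne0,\qquad Q:=\E\Theta^2<\infty .
\]

The best AMP algorithms approach the error $Q-\qA$, where $\qA$ is the first fixed point of state evolution. Montanari and Wein \cite{MW25} proved that constant-degree polynomials cannot do better when $\pi$ has all moments, and that they do equally well when $\pi$ is sub-Gaussian. The first statement has since been extended to growing degree. For sub-Gaussian priors, Li \cite{Li26} reached degree $o(n^{1/60})$, and he also gave a moment-dependent bound for general priors with all moments. Fu, Jones, Sohn and Wein \cite{FJSW26} reached degree $o(n)$ for sub-Gaussian priors at stable fixed points, and degree $o(n^{1/5})$ otherwise. They also showed that degree $O(n)$ approaches the Bayes error for bounded priors at non-exceptional signal strengths.

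All these lower bounds are at the level $Q-\qA$, and they treat Low-Deg as the larger class. The opposite inclusion has received less attention. It is suggested in \cite{MW25} that it should hold under weaker tail assumptions, and the question is left there. We prove the following.
\begin{itemize}
\item For a class of heavy-tailed priors that we call rigid, we give a lower bound that holds for polynomials of all degrees simultaneously. When a polynomial version of state evolution has one fixed point, the bound is exact, is approached at constant degree, and strictly exceeds the error of AMP (Theorem~\ref{thm:all}).
\item For every prior, we compute the error at large constant degree. The formula persists up to degree $n^c$ if the tails are at most stretched exponential, or if some moment is infinite. It yields a necessary and sufficient condition for the equivalence of AMP and Low-Deg (Theorem~\ref{thm:low}).
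\item Tails of order $\exp(-x/\log x)$ guarantee the equivalence. For any $b>1$, tails of order $\exp(-x/\log^bx)$ allow the relative error to be near $0$ for AMP and near $1$ for every polynomial (Theorem~\ref{thm:tails}).
\end{itemize}

The mechanism is as follows. Under a heavy-tailed prior, a polynomial of bounded variance cannot imitate the Bayes denoiser. We show that this scalar obstruction recurs at each level of the message passing tree, and that no polynomial in $\bY$ can avoid it. The proof uses a local rewriting rule for tree-indexed random variables. The rule changes their correlation with a polynomial by an amount that vanishes \emph{uniformly in the degree}.

Several ingredients come from earlier work. Our lower bounds use the duality method of Sohn and Wein \cite{SW25}. Certificates whose coefficients are functions of $\btheta$ appear in \cite{Li26,FJSW26}, and the expansion over histories in Section~\ref{sec:low} is of the kind introduced in \cite{FJSW26}. Tree expansions of AMP are developed in \cite{BLM15,MW25,JP25}. Polynomial estimation in the scalar Gaussian channel was studied by Alghamdi and Calmon \cite{AC21a,AC21b}. They showed that it approaches the Bayes error if the input has a moment generating function, and that the posterior mean is a polynomial only for Gaussian or constant inputs. Efficient algorithms are known to beat low-degree polynomials in some other settings, such as noiseless problems \cite{ZSWB22} and broadcasting on trees \cite{KM22}. Here the algorithm is AMP itself, the noise is Gaussian, and the degree is unrestricted.

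Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the upper bound, and Sections~\ref{sec:all} and~\ref{sec:low} prove the two lower bounds. Section~\ref{sec:tails} constructs the extremal priors. The appendices contain the one-dimensional analysis.

\section{Main results}\label{sec:main}

\subsection{Background: AMP}

Let $G\sim\mathcal N(0,1)$ be independent of $\Theta$. The state evolution map
\[
\SE(q):=\E\big\{\E[\Theta\mid\sqrt q\,\Theta+G]^2\big\}
\]
is continuous and non-decreasing, with values in $[m^2,Q]$. Let $\qA$ be its smallest fixed point. For every $\varepsilon>0$, there is an AMP algorithm with bounded Lipschitz denoisers and a fixed number of iterations whose limiting error per coordinate is at most $Q-\qA+\varepsilon$. This follows from state evolution, which for Lipschitz denoisers requires only $Q<\infty$; see \cite{BM11,MV21,FVRS22} and \cite[Section 2.1]{MW25}. We use nothing else about AMP.

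\subsection{Background: Low-Deg and the moment problem}

For $D\in\mathbb N\cup\{\infty\}$, set
\[
\MMSE_D(n):=\inf_{\deg f\le D}\E\big(f(\bY)-\theta_1\big)^2 ,
\]
where $f$ ranges over polynomials in $(Y_{ij})_{i\le j}$. For $D=\infty$ all polynomials are allowed. By symmetry, this is also the optimal error per coordinate for estimating $\btheta$. Let
\[
\kappa:=\sup\{d\in\mathbb N:\ \E\Theta^{2d}<\infty\}\in\{1,2,\dots,\infty\},
\]
with the convention $\infty-1=\infty$. For $0\le d\le\kappa$, the \emph{polynomial state evolution} map is
\[
S_d(q):=Q-\inf_{\deg p\le d}\E\big(\Theta-p(\sqrt q\,\Theta+G)\big)^2 .
\]
Thus $m^2=S_d(0)\le S_d(q)\le\SE(q)$. With $v=\mathrm{Var}(\Theta)$, we have $S_0(q)=m^2$ and $S_1(q)=m^2+v^2q/(1+vq)$.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and for the $L^2(\pi)$ norm of a function on $\R$. For $q>0$ and a polynomial $g$ of degree at most $\kappa$, define
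\[
\|g\|_q^2:=\sum_{k\ge0}\frac{\|g^{(k)}\|^2}{q^k\,k!}.
\]
This quadratic form is positive definite. The map $p\mapsto g$ given by $g(x)=\E\,p(\sqrt q\,x+G)$ is a degree-preserving bijection of polynomials, and the Hermite expansion in $G$ gives $\E\,p(\sqrt q\,\Theta+G)^2=\|g\|_q^2$. Hence
\begin{equation}\label{eq:var}
S_d(q)=\sup_{\deg g\le d}\big\{2\,\E[\Theta g(\Theta)]-\|g\|_q^2\big\}.
\end{equation}
In particular $S_d$ is non-decreasing, and for finite $d$ it is continuous on $(0,\infty)$. By monotonicity, $S_{\kappa-1}$ has a smallest and a largest fixed point, namely
\[
q_-:=\min\{q\ge0:\ S_{\kappa-1}(q)\le q\},\qquad q_+:=\max\{q\ge0:\ S_{\kappa-1}(q)\ge q\}.
\]
Note that $m^2\le q_-\le\qA$. If $\kappa=\infty$, then $S_\kappa(q_\pm)=q_\pm$.

A law $\mu$ on $\R$ with all moments finite is \emph{determinate} if no other law has the same moments. We use four classical facts \cite{Akh65}.
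\begin{itemize}
\item[(M1)] If $\mu$ is determinate, then polynomials are dense in $L^2(\mu)$.
\item[(M2)] If $\mu$ is indeterminate and $K\subset\C$ is compact, then $\sup_K|g|\le C_K\|g\|_{L^2(\mu)}$ for all complex polynomials $g$.
\item[(M3)] (Carleman.) If $\sum_{k\ge1}(\int x^{2k}d\mu)^{-1/(2k)}=\infty$, then $\mu$ is determinate.
\item[(M4)] (Krein.) If $\mu$ has a density $p$ with $\int\frac{\log p(x)}{1+x^2}dx>-\infty$, then $\mu$ is indeterminate.
\end{itemize}

\subsection{Statement of main results}

\begin{definition}
The prior $\pi$ is \emph{rigid} if $\kappa<\infty$, or if $\kappa=\infty$ and there is a constant $L$ such that $\|g'\|\le L\|g\|$ for all polynomials $g$.
\end{definition}

Every prior with an infinite moment is rigid, including the Pareto and Student laws. The lognormal law is rigid too (Proposition~\ref{prop:ex}). Markov inequalities with a constant independent of the degree go back to Nevai and Totik \cite{NT86}.

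\begin{theorem}[Arbitrary degree]\label{thm:all}
If $\pi$ is rigid, then
\begin{equation}\label{eq:all}
Q-S_\kappa(q_+)\le\liminf_{n\to\infty}\MMSE_\infty(n)\le\lim_{D\to\infty}\limsup_{n\to\infty}\MMSE_D(n)\le Q-S_\kappa(q_-).
\end{equation}
If moreover $q_-=q_+$, then for every sequence $D(n)\to\infty$, including $D(n)\equiv\infty$,
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\MMSE_{D(n)}(n)=Q-S_\kappa(q_-)>Q-\qA .
\end{equation}
The condition $q_-=q_+$ holds whenever $\kappa\le2$. For any rigid $\pi$, it also holds for the law of $\lambda\Theta$ once $\lambda$ is large enough.
\end{theorem}

For example, if $\E\Theta^4=\infty$, the best polynomial of any degree has limiting error $v/(1+vm^2)$. An affine function of the row sum already achieves this.

The next theorem needs neither rigidity nor any condition on the fixed points.

\begin{theorem}[Low degree]\label{thm:low}
The following hold for every $\pi$ with $m\neq0$ and $Q<\infty$.
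\begin{itemize}
\item[(a)] $\displaystyle\lim_{D\to\infty}\liminf_{n\to\infty}\MMSE_D(n)=\lim_{D\to\infty}\limsup_{n\to\infty}\MMSE_D(n)=Q-S_\kappa(q_-)$.
\item[(b)] Suppose that $\kappa<\infty$ and $0<c<1/7$, or that $\E e^{|\Theta|^\alpha}<\infty$ for some $\alpha>0$ and $0<c<\alpha/(6\alpha+2)$. If $D(n)\to\infty$ and $D(n)\le n^c$, then $\MMSE_{D(n)}(n)\to Q-S_\kappa(q_-)$.
\item[(c)] If $\kappa=\infty$ and the law of $\Theta+G$ is determinate, then $S_\kappa(q_-)=\qA$. In every other case, $S_\kappa(q_-)<\qA$.
\end{itemize}
\end{theorem}

\begin{theorem}[Tail threshold]\label{thm:tails}
\leavevmode
\begin{itemize}
\item[(a)] If $\E\exp\big(c|\Theta|/\log(e+|\Theta|)\big)<\infty$ for some $c>0$, then $S_\kappa(q_-)=\qA$.
\item[(b)] For all $b>1$ and $\varepsilon\in(0,1)$, there is a prior with $m\ne0$ and $\E\exp\big(|\Theta|/\log^b(e+|\Theta|)\big)<\infty$ such that
\[
Q-\qA\le\varepsilon Q\qquad\text{and}\qquad\liminf_{n\to\infty}\MMSE_\infty(n)\ge(1-\varepsilon)Q .
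\]
\end{itemize}
\end{theorem}

For standard families, the criterion can be made explicit. The proof is in Appendix~\ref{app:ex}.

\begin{proposition}\label{prop:ex}
Lognormal priors are rigid. The Weibull prior $\mathbb P(\Theta>x)=e^{-(x/\lambda)^\alpha}$ is rigid for $\alpha<1/2$, and has $S_\kappa(q_-)=\qA$ for $\alpha\ge1/2$. The prior with density proportional to $e^{-|(x-m)/\lambda|^\alpha}$ is rigid for $\alpha<1$, and has $S_\kappa(q_-)=\qA$ for $\alpha\ge1$.
\end{proposition}

\paragraph{No transition in the degree.} For bounded priors at non-exceptional signal strengths, polynomials of linear degree approach the Bayes error \cite{FJSW26}. Under \eqref{eq:exact}, the limiting error is the same for every diverging degree, and an $O(n^2)$-time algorithm beats it.

\paragraph{Low-Deg as evidence of hardness.} Our results are consistent with the conjecture that AMP is optimal in polynomial time. They show that a lower bound on the polynomial mean squared error, even at all degrees, does not imply hardness without a condition such as the one in Theorem~\ref{thm:low}(c). By Lemma~\ref{lem:var}, that condition is unchanged when $\Theta$ is rescaled. We make no claim about polynomials followed by truncation or other post-processing.

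\paragraph{What remains open.} When $q_-<q_+$, we do not know where $\MMSE_\infty$ lies in the interval given by \eqref{eq:all}. The exponents in Theorem~\ref{thm:low}(b) are not optimized, and zero-mean priors are not treated.

\section{Proof of Theorems \ref{thm:all} and \ref{thm:low}: Upper bound}\label{sec:upper}

\subsection{Decorated trees}

For a finite rooted graph $T=(V,E)$, let $\emb(T)$ be the set of injections $\ell:V\to[n]$ that send the root to $1$. A \emph{decorated tree} $\tau$ is a rooted tree $T$ with a function $\varphi_u\in L^2(\pi)$ at each vertex $u$. It defines the random variable
\[
U_n(\tau):=n^{-|E|/2}\sum_{\ell\in\emb(T)}\ \prod_{u\in V}\varphi_u(\theta_{\ell(u)})\prod_{uw\in E}Z_{\ell(u)\ell(w)} .
\]
We extend $U_n$ to finite linear combinations, which we regard as multilinear in the decorations. The symbol $\iota$ denotes the function $\iota(x)=x$, and also the one-vertex tree with this decoration. Thus $U_n(\iota)=\theta_1$.

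Two products of distinct entries of $\bZ$ are orthogonal unless they use the same edges. Therefore
\begin{equation}\label{eq:ip}
\E[U_n(\tau)U_n(\tau')]=\frac{|\emb(T)|}{n^{|E|}}\langle\tau,\tau'\rangle,\qquad
\langle\tau,\tau'\rangle:=\sum_{\psi}\prod_{u\in V}\langle\varphi_u,\varphi'_{\psi(u)}\rangle_{L^2(\pi)},
\end{equation}
where $\psi$ runs over root-preserving isomorphisms $T\to T'$. The prefactor is at most $1$ and tends to $1$. We extend $\langle\cdot,\cdot\rangle$ bilinearly and write $\|\tau\|^2=\langle\tau,\tau\rangle$.

Let $a[\tau_1,\dots,\tau_k]$ be obtained by joining a new root, decorated with $a$, to the roots of $\tau_1,\dots,\tau_k$. We extend this operation multilinearly and write $a[\tau^k]$ when all $\tau_i$ equal $\tau$. An isomorphism permutes the branches at the root, so
\begin{equation}\label{eq:fock}
\Big\|\sum_k a_k[\tau^k]\Big\|^2=\sum_k k!\,\|a_k\|^2\,\|\tau\|^{2k}.
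\end{equation}

\subsection{The estimator}

For an undecorated rooted tree $T$ with all degrees at most $\kappa$, define the polynomial
\[
P_n(T):=n^{-|E|/2}\sum_{\ell\in\emb(T)}\prod_{uw\in E}Y_{\ell(u)\ell(w)} .
\]
For a subtree $A$ containing the root, let $\tau_A$ be $A$ with decorations $\iota^{\deg_Tu-\deg_Au}$. Set
\[
RT:=\sum_A\Big(\prod_{u\notin V(A)}\E\Theta^{\deg_Tu}\Big)\tau_A .
\]

\begin{lemma}\label{lem:PU}
$\|P_n(T)-U_n(RT)\|\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Substitute \eqref{eq:model} and expand according to the set $A\subseteq E$ of edges that contribute a factor of $\bZ$. Let $W$ consist of the root and the endpoints of $A$. The term indexed by $A$ equals
\[
n^{|A|/2+1-|W|}\sum_{\ell\in\emb(W,A)}\Xi_\ell\prod_{u\in W}\theta_{\ell(u)}^{\deg_Tu-\deg_Au}\prod_{uw\in A}Z_{\ell(u)\ell(w)} .
\]
Here $\Xi_\ell$ is $n^{-|V\setminus W|}$ times the sum of $\prod_{u\notin W}\theta_{\ell(u)}^{\deg_Tu}$ over injective extensions of $\ell$ to $V$. It is independent of the other factors in its summand. By the law of large numbers for $U$-statistics, it tends in $L^2$ to $\prod_{u\notin W}\E\Theta^{\deg_Tu}$.

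Each edge set $\ell(A)$ arises from $O(1)$ labelings, so the term has second moment $O(n^{|A|+1-|W|})$. This tends to zero unless the forest $(W,A)$ is connected. In the connected case, the same estimate shows that replacing $\Xi_\ell$ by its limit changes the term by $o(1)$ in $L^2$.
\end{proof}

Let $[T_1,\dots,T_k]$ be the undecorated tree with branches $T_1,\dots,T_k$. Grouping subtrees by the set $I$ of branches that they enter gives
\begin{equation}\label{eq:Rrec}
R[T_1,\dots,T_k]=\sum_{I\subseteq[k]}\Big(\prod_{i\notin I}\langle\iota,RT_i\rangle\Big)\,\iota^{k-|I|}\big[(RT_i)_{i\in I}\big].
\end{equation}
Say that a linear combination $\Upsilon$ of undecorated trees has \emph{overlap} $q$ if $\langle\iota,R\Upsilon\rangle=\|R\Upsilon\|^2=q$. By Lemma~\ref{lem:PU}, the polynomial $P_n(\Upsilon)$ then has limiting error $Q-q$. The one-vertex tree with coefficient $m$ has overlap $m^2$.

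Suppose $\Upsilon$ has overlap $q>0$, and that the roots of its trees have degree at most $\kappa-1$. Fix a finite $d\le\kappa$, and let $h(x)=\sum_kc_kx^k$ attain the supremum in \eqref{eq:var}. Then $\E[\Theta h(\Theta)]=\|h\|_q^2=S_d(q)$. For $\Upsilon':=\sum_kc_kq^{-k}[\Upsilon^k]$, Eq.~\eqref{eq:Rrec} gives
\[
R\Upsilon'=\sum_j\frac{h^{(j)}}{q^j\,j!}\big[(R\Upsilon)^j\big].
\]
By \eqref{eq:fock}, $\Upsilon'$ has overlap $S_d(q)$. If $d\le\kappa-1$ we can iterate, and starting from $m^2$ the overlaps increase to the smallest fixed point $q^{(d)}$ of $S_d$.

If $\kappa<\infty$, iterate with $d=\kappa-1$ and make one last step with $d=\kappa$. The overlap approaches $S_\kappa(q_-)$. If $\kappa=\infty$, let $q^*$ be the increasing limit of $q^{(d)}$. For each $d$,
\[
S_d(q^*)=\lim_{e\to\infty}S_d(q^{(e)})\le\lim_{e\to\infty}S_e(q^{(e)})=q^*,
\]
so $S_\infty(q^*)\le q^*$ and $q^*\ge q_-$. We have proved, for every prior, that
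\begin{equation}\label{eq:upper}
\lim_{D\to\infty}\limsup_{n\to\infty}\MMSE_D(n)\le Q-S_\kappa(q_-).
\end{equation}

\section{Proof of Theorem \ref{thm:all}: Lower bound}\label{sec:all}

\subsection{Preliminaries}

This subsection applies to every prior. Call a polynomial $f$ \emph{admissible} if $\E f(\bY)^2<\infty$. If $|\E[\theta_1f]|\le a\|f\|$ for all admissible $f$ of degree at most $D$, then $\MMSE_D(n)\ge Q-a^2$.

We identify a multi-index $\beta=(\beta_{ij})_{i\le j}$ with a multigraph on $[n]$ having $|\beta|$ edges. A loop adds $2$ to the degree of its vertex. We write $f_\beta:=(\partial^\beta f)(\bY)$ and view it as a polynomial in $(\btheta,\bZ)$.

\begin{lemma}\label{lem:adm}
If $f$ is admissible, then $f_\beta$ has degree at most $\min(\kappa-\deg_\beta i,\,2\deg f)$ in $\theta_i$. In particular, $f_\beta=0$ if some vertex of $\beta$ has degree above $\kappa$.
\end{lemma}

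\begin{proof}
The bound $2\deg f$ is clear, so let $\kappa<\infty$. Let $k$ be the largest degree of vertex $i$ in a monomial of $f$, and let $\tilde f$ be the sum of the terms that attain it. The coefficient of $\theta_i^k$ in $f(\bY)$ is obtained from $\tilde f$ by substituting $1/\sqrt n$ for $Y_{ii}$ and $\theta_j/\sqrt n$ for $Y_{ij}$, $j\ne i$. The power of $Y_{ii}$ in a monomial of $\tilde f$ is determined by the other powers, so this coefficient is a nonzero polynomial in the remaining variables. Since $\pi$ has infinite support, it is nonzero with positive probability. Conditioning on those variables, admissibility forces $\E\Theta^{2k}<\infty$, that is, $k\le\kappa$. Finally, $\partial^\beta$ lowers the degree of vertex $i$ by $\deg_\beta i$.
\end{proof}

Gaussian integration by parts gives, for admissible $f$ and $W(\btheta)\in L^2$,
\begin{equation}\label{eq:ibp}
\E[W(\btheta)f_\beta]=\E[W(\btheta)\He_\beta(\bZ)f].
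\end{equation}
Here $\He_\beta(\bZ)$ is the product of the factors $\He_{\beta_{ij}}(Z_{ij})$ for $i<j$ and $2^{-\beta_{ii}/2}\He_{\beta_{ii}}(Z_{ii}/\sqrt2)$, where $\He_k$ is the monic Hermite polynomial. These products are orthogonal, and $\E\He_\beta^2\le\beta!$.

Changing $\theta_i$ to $\theta_i+x$ adds $x\theta_j/\sqrt n$ to $Y_{ij}$ and $(2\theta_ix+x^2)/\sqrt n$ to $Y_{ii}$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\frac1{k!}\frac{\partial^kf_\beta}{\partial\theta_i^k}
=\sum_{|\gamma|+s+2s'=k}n^{-(|\gamma|+s+s')/2}\,\frac{\btheta^\gamma(2\theta_i)^s}{\gamma!\,s!\,s'!}\,f_{\beta'} .
\end{equation}
In this sum $\gamma\in\mathbb N^{[n]\setminus\{i\}}$, and $\beta'$ is $\beta$ with $\gamma_j$ more copies of each edge $ij$ and $s+s'$ more loops at $i$.

\subsection{A rewriting rule}

In the rest of this section $\pi$ is rigid. Then $\|g'\|\le L\|g\|$ for some $L$ and all polynomials of degree at most $\kappa$. For $\kappa<\infty$, this holds because $\|\cdot\|$ is a norm on that finite-dimensional space.

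\begin{definition}
A \emph{splitting of level $d$} is a finite sequence $a_0,\dots,a_K\in L^2(\pi)$, with $K\le d$, such that
\[
\E[\Theta g(\Theta)]=\sum_{k=0}^K\E[a_k(\Theta)g^{(k)}(\Theta)]\qquad\text{for all polynomials $g$ of degree at most $d$.}
\]
\end{definition}

\begin{lemma}\label{lem:split}
Let $d\le\kappa$. For all $q,\varepsilon>0$ there is a splitting of level $d$ with $\sum_kk!\,q^k\|a_k\|^2\le S_d(q)+\varepsilon$. Moreover, $t\mapsto S_d(1/t)$ extends to a smooth function on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $H$ be the closure in $L^2(\pi)$ of the polynomials of degree at most $d$, and let $\iota_H$ be the projection of $\iota$ onto $H$. Differentiation extends to a bounded operator $\partial$ on $H$. The operator $N_t:=\sum_kt^k(\partial^*)^k\partial^k/k!$ is an entire function of $t$, and $N_t\succeq I$ for $t\ge0$. By \eqref{eq:var},
\[
S_d(1/t)=\langle\iota_H,N_t^{-1}\iota_H\rangle ,
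\]
which proves smoothness.

Take $t=1/q$, $h=N_t^{-1}\iota_H$ and $a_k=t^k\partial^kh/k!$. Then $\sum_k(\partial^*)^ka_k=\iota_H$ and $\sum_kk!\,q^k\|a_k\|^2=S_d(q)$. For finite $d$, we have $a_k=0$ when $k>d$, and we are done. For $d=\infty$, discard the terms with $k>K$ and add $\sum_{k>K}(\partial^*)^ka_k$ to $a_0$. This correction tends to zero in $H$ as $K\to\infty$.
\end{proof}

The next lemma is the key step. The supremum in it involves no bound on the degree.

\begin{lemma}\label{lem:move}
Let $u$ be a vertex of a decorated tree $\tau$, with decoration $\iota$. Let $(a_k)$ be a splitting of level $\kappa$ if $u$ is the root, and of level $\kappa-1$ otherwise. Let $\tau_k$ be obtained from $\tau$ by changing the decoration of $u$ to $a_k$ and attaching to $u$ exactly $k$ new leaves, each decorated with $\iota$. Then
\[
\lim_{n\to\infty}\ \sup_{f:\,\|f\|\le1}\Big|\E\Big[f\cdot\Big(U_n(\tau)-\sum_kU_n(\tau_k)\Big)\Big]\Big|=0,
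\]
where $f$ ranges over all polynomials in $\bY$.
\end{lemma}

\begin{proof}
Let $d$ be the level of the splitting, and fix $\eta\in(0,1)$. Replace each $a_k$, and each decoration of $\tau$ away from $u$, by a bounded compactly supported function at distance at most $\eta$ in $L^2(\pi)$. Call the new coefficients $\tilde a_k$. On polynomials of degree at most $d$, the functional $g\mapsto\sum_k\langle\tilde a_k-a_k,g^{(k)}\rangle$ has norm at most $\eta\sum_kL^k$. Hence there is $\tilde\iota\in L^2(\pi)$ with $\|\tilde\iota-\iota\|=O(\eta)$ and
\begin{equation}\label{eq:tilde}
\langle\tilde\iota,g\rangle=\sum_k\langle\tilde a_k,g^{(k)}\rangle\qquad(\deg g\le d).
\end{equation}
Let $\tilde\tau$ and $\tilde\tau_k$ be the modified trees, with $\tilde\iota$ and $\tilde a_k$ at $u$ respectively. The new leaves keep the decoration $\iota$. By \eqref{eq:ip}, these changes move $U_n(\tau)$ and $U_n(\tau_k)$ by $O(\eta)$ in $L^2$, uniformly in $n$. It therefore suffices to prove the claim for $\tilde\tau$ and $\tilde\tau_k$.

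Fix a labeling $\ell$ of $\tilde\tau$. Let $\beta$ be its edge set and $i=\ell(u)$. By \eqref{eq:ibp}, its contribution to $\E[fU_n(\tilde\tau)]$ is $n^{-|\beta|/2}$ times the expectation of $f_\beta$ multiplied by the decorations. By Lemma~\ref{lem:adm}, $f_\beta$ is a polynomial of degree at most $d$ in $\theta_i$. Apply \eqref{eq:tilde} in the variable $\theta_i$, expand using \eqref{eq:taylor}, and sum over $\ell$.

Consider first the terms in which $s=s'=0$ and $\gamma$ is the indicator of $k$ vertices outside the image of $\ell$. By \eqref{eq:ibp}, they add up to $\E[fU_n(\tilde\tau_k)]$. The factor $k!$ accounts for the orderings of the new leaves.

In every other term, $\beta'$ has a loop, a multiple edge or a cycle. Group these terms by $s$, $s'$ and the pattern of coincidences among the indices. The number of groups does not depend on $n$ or $f$. By \eqref{eq:ibp}, each group equals $\E[f\Delta]$ for a variable of the form
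\[
\Delta=n^{-e/2}\sum_{\ell\in\emb(\Gamma)}W\big((\theta_{\ell(w)})_{w\in V(\Gamma)}\big)\,\He_{\ell(\Gamma)}(\bZ).
\]
Here $\Gamma$ is a fixed connected rooted multigraph with $e$ edges that is not a tree. The function $W$ is fixed and square integrable, because its factors are bounded at the old vertices and are monomials of degree at most $K\le\kappa$ at the new ones.

Since $\Gamma$ is not a tree, it has at most $e-1$ non-root vertices. Each multigraph $\ell(\Gamma)$ arises from $O(1)$ labelings. Orthogonality therefore gives $\E\Delta^2=O(n^{-e}n^{e-1})$, and so $|\E[f\Delta]|=O(n^{-1/2})\|f\|$.
\end{proof}

\subsection{Conclusion of the proof}

Let $\mathcal R$ be the smallest set that contains $\iota$ and is closed under the maps $\tau\mapsto\sum_ka_k[\tau^k]$, where $(a_k)$ is a splitting of level $\kappa-1$. Put $q^*:=\inf_{\tau\in\mathcal R}\|\tau\|^2$. By \eqref{eq:fock} and Lemma~\ref{lem:split}, $q^*\le S_{\kappa-1}(q)$ for every $q>q^*$. If $q^*>0$, continuity gives $q^*\le S_{\kappa-1}(q^*)$. In either case, $q^*\le q_+$.

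Fix $q>q_+$ and $\varepsilon>0$, and choose $\tau\in\mathcal R$ with $\|\tau\|^2\le q$. Let $(a_k)$ be the splitting of level $\kappa$ from Lemma~\ref{lem:split}, and put $\hat\tau:=\sum_ka_k[\tau^k]$. Then $\|\hat\tau\|^2\le S_\kappa(q)+\varepsilon$.

We can reach $\hat\tau$ from $\iota$ by finitely many applications of Lemma~\ref{lem:move}. First rewrite the root, which gives $\sum_ka_k[\iota^k]$. Then, in each resulting tree, rewrite the leaves one at a time and one generation after another, following the recursive definition of $\tau$. Consequently
\[
\limsup_{n\to\infty}\ \sup_{\|f\|\le1}|\E[\theta_1f]|\le\lim_{n\to\infty}\|U_n(\hat\tau)\|\le\sqrt{S_\kappa(q)+\varepsilon}.
\]
Letting $q\downarrow q_+$ and $\varepsilon\downarrow0$, and recalling \eqref{eq:upper}, proves \eqref{eq:all}. The equality in \eqref{eq:exact} follows. For the strict inequality we use a scalar fact, proved in Appendix~\ref{app:scalar}.

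\begin{proposition}\label{prop:scalar}
Let $\pi$ be any prior. If $\kappa=\infty$ and $\Theta+G$ is determinate, then $S_\infty=\SE$. Otherwise $S_\kappa(q)<\SE(q)$ for all $q>0$. Every rigid prior falls in the second case.
\end{proposition}

In the second case,
\begin{equation}\label{eq:strict}
S_\kappa(q_-)\le S_\kappa(\qA)<\SE(\qA)=\qA .
\end{equation}

It remains to check the two sufficient conditions for $q_-=q_+$. The maps $S_0$ and $S_1$ are concave and positive at $0$, so each has one fixed point. This covers $\kappa\le2$. Next, the law of $\lambda\Theta$ is rigid, and its map is $q\mapsto\lambda^2S_{\kappa-1}(\lambda^2q)$. All fixed points of this map lie in $[\lambda^2m^2,\infty)$. Lemma~\ref{lem:split} gives $|S'_{\kappa-1}(x)|\le C/x^2$ for $x\ge1$. For large $\lambda$, the derivative of the map on that half-line is thus at most $C/(\lambda m)^4<1$, and the fixed point is unique. \qed

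\section{Proof of Theorem \ref{thm:low}: Lower bound}\label{sec:low}

Part (c) follows from Proposition~\ref{prop:scalar} and \eqref{eq:strict}. Fix $q:=q_-$, and let $D\ge1$ be either constant or as in part (b). In view of \eqref{eq:upper}, it suffices to construct $X\in L^2$ such that
\begin{equation}\label{eq:goal}
\E[Xf]=\E[\theta_1f]\ \text{ for all admissible $f$ of degree at most $D$},\qquad\E X^2\le S_\kappa(q)+o(1).
\end{equation}
As in \cite{FJSW26}, we build $X$ by exploring a graph from vertex $1$. Our local step uses the best polynomial denoiser, which is what lowers the bound from $\qA$ to $S_\kappa(q_-)$.

\subsection{The local step}

A \emph{type} is a pair $(d,\rho)$. The root has type $(\min(\kappa,2D),1)$. The non-root types have $d=\min(\kappa-1,2D)$ and $1\le\rho\le\min(\kappa,D)$.

Given a type, let $h$ be the polynomial of degree at most $d$ that represents $g\mapsto\E[\Theta^\rho g(\Theta)]$ in the inner product associated with $\|\cdot\|_q$. With $b_k:=q^{-k}h^{(k)}$, we have
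\begin{equation}\label{eq:local}
\E[\Theta^\rho g]=\sum_{k=0}^d\E\Big[b_k\frac{g^{(k)}}{k!}\Big]\quad(\deg g\le d),\qquad\sum_k\frac{q^k}{k!}\|b_k\|^2=\|h\|_q^2 .
\end{equation}
We always have $\|h\|_q^2\le\E\Theta^{2\rho}$, and $\|h\|_q^2=S_d(q)$ when $\rho=1$.

For $0\le\sigma\le\min(\kappa,D)$, define $b_{k,\sigma}$ as follows. If $\kappa=\infty$, set $b_{k,\sigma}:=\iota^\sigma b_k$. If $\kappa<\infty$, let $b_{k,\sigma}$ be the polynomial of degree at most $\kappa-\sigma$ whose integrals against all polynomials of degree at most $\kappa-\sigma$ agree with those of $\iota^\sigma b_k$. In both cases $b_{k,0}=b_k$. For $M\ge1$, put
\[
B_k:=\max_\sigma M^{-(\rho-1+\sigma)}\|b_{k,\sigma}\|^2 .
\]

\begin{lemma}\label{lem:B}
One can choose $M\ge1$ with $D^6M=o(n)$, and $\varepsilon=o(1/D)$, so that $\sum_kq^kB_k/k!$ is at most $(1+\varepsilon)S_\kappa(q)$ for the root type and at most $(1+\varepsilon)q$ for all non-root types.
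\end{lemma}

\begin{proof}
If $\kappa<\infty$, only finitely many functions $b_{k,\sigma}$ occur as $n$ varies. Those with $\rho-1+\sigma\ge1$ contribute $O(1/M)$, and the rest contribute $S_d(q)$. Take $M=n^{1/7}$.

Now let $\kappa=\infty$. Write $c_k(x):=h^{(k)}(x)/\sqrt{q^kk!}$ and $A(x):=\sum_kc_k(x)^2$, so that $\E A(\Theta)=\|h\|_q^2$. Fix a bounded interval of $\pi$-measure at least $1/2$. It contains a point $x_0$ with $A(x_0)\le2\|h\|_q^2$. Taylor's formula reads
\[
c_k(x)=\sum_{j\le d-k}c_{k+j}(x_0)\Big(\binom{k+j}{j}\frac{q^j}{j!}\Big)^{1/2}(x-x_0)^j .
\]
Since $d\le2D$, it gives $A(x)\le C^D(1+|x|)^{4D}\|h\|_q^2$, where $C$ depends only on $\pi$.

For $\Lambda\ge1$, put $M:=(Q+1)\Lambda^2/q\ge\Lambda^2$. Then $M^{-\sigma}\|\iota^\sigma b_k\|^2\le\|b_k\|^2+\E[\Theta^{2D}b_k^2\one_{|\Theta|>\Lambda}]$. After enlarging $C$, we get
\[
\sum_k\frac{q^k}{k!}B_k\le(1+\varepsilon)M^{1-\rho}\|h\|_q^2,\qquad\varepsilon:=C^D\,\E\big[\Theta^{6D}\one_{|\Theta|>\Lambda}\big].
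\]
This is the required bound for $\rho=1$. If $\rho\ge2$ and $\varepsilon\le1$, then $\|h\|_q^2\le\E\Theta^{2\rho}\le(Q+1)\Lambda^{2\rho-2}\le qM^{\rho-1}$, which again suffices.

For constant $D$, take $\Lambda=n^{1/4}$. In the setting of part (b), take $\Lambda=n^\zeta$ with $c/\alpha<\zeta<(1-6c)/2$. By Cauchy--Schwarz, $\varepsilon\le\exp(O(D\log n)-\Lambda^\alpha/2)=o(1/D)$.
\end{proof}

\subsection{The certificate}

We rewrite $\E[\theta_1f]$ as a linear combination of terms
\[
n^{-|\beta|/2}\,\E\Big[f_\beta\prod_{i\in V}\varphi_i(\theta_i)\Big],
\]
where $\beta$ is a connected multigraph on a set $V\ni1$. Each vertex is either \emph{waiting} or \emph{done}, and a waiting vertex has $\varphi_i=\iota^{\rho_i}$. Initially $V=\{1\}$, $\beta=0$, and vertex $1$ is waiting with $\rho_1=1$.

A \emph{step} takes the smallest waiting vertex $i$, applies \eqref{eq:local} to $f_\beta$ as a polynomial in $\theta_i$, and expands by \eqref{eq:taylor}. In the term indexed by $(\gamma,s,s')$, vertex $i$ becomes done with $\varphi_i=\iota^sb_k$, where $k=|\gamma|+s+2s'$. Every other $\varphi_j$ is multiplied by $\iota^{\gamma_j}$. A vertex $j\notin V$ with $\gamma_j\ge1$ joins $V$ as a waiting vertex with $\rho_j=\gamma_j$.

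We discard terms with more than $D$ edges or with a vertex of degree above $\kappa$, since they vanish for every admissible $f$ of degree at most $D$. Lemma~\ref{lem:adm} justifies each use of \eqref{eq:local}. It also shows that each integrand has degree at most $2\kappa$ in each $\theta_i$, so all expectations exist. After at most $D+1$ steps, no vertex is waiting. We call the resulting sequence of steps a \emph{history} $\omega$, and write $\beta(\omega)$ for its multigraph.

At the end of a history, $\varphi_i=\iota^{\sigma_i}b_{k_i}$ with $\sigma_i\le\min(\deg_\beta i,D)$. By Lemma~\ref{lem:adm}, we may replace this function by $b_{k_i,\sigma_i}$. Let $W_\omega$ be $\prod_ib_{k_i,\sigma_i}(\theta_i)$ times the product of the coefficients $2^s/(\gamma!\,s!\,s'!)$ of the steps. By \eqref{eq:ibp}, the variable
\[
X:=\sum_\omega n^{-|\beta(\omega)|/2}\,W_\omega\,\He_{\beta(\omega)}(\bZ)
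\]
satisfies the identity in \eqref{eq:goal}.

\subsection{The norm of the certificate}

Whenever a vertex joins $V$, mark one of the edges that brought it in. The marked edges form a spanning tree. Call the other edges \emph{surplus}. Their number $r=|\beta|-|V|+1$ depends only on $\beta$. We need three bounds.
\begin{itemize}
\item We have $\beta!\le D^r$, because an edge of multiplicity $e$ has at least $e-1$ surplus copies.
\item At most $(2D)^r$ histories produce a given $\beta$. Indeed, a history is determined by recording which endpoint created each edge, and whether each loop was counted in $s$ or in $s'$. Once the surplus edges and these data for them are specified, each tree edge must have been created by its endpoint nearer the root.
\item Each surplus edge raises at most one exponent by one, so $\sum_i(\rho_i-1+\sigma_i)\le r$, where $\rho_i$ is taken when $i$ is processed. Hence $\E W_\omega^2\le(4M)^r\prod_iB_{k_i}$, each $B_{k_i}$ being computed for the type of $i$.
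\end{itemize}
Orthogonality in $\beta$, and Cauchy--Schwarz for each fixed $\beta$, now give
\begin{equation}\label{eq:hist}
\E X^2\le\sum_\omega n^{-|\beta(\omega)|}(8D^2M)^r\prod_iB_{k_i}.
\end{equation}

To a step with $j$ new vertices and $r'$ surplus edges, assign the weight $n^{-j-r'}(8D^2M)^{r'}B_k\,q^{j-1}$. The numbers $j-1$ sum to $-1$ along a history. The right side of \eqref{eq:hist} is therefore $q$ times the sum, over histories, of the product of their weights.

We bound the total weight of the steps available from a given state. Fix $k$ and $r'$. There are at most $2^{r'}$ values of $s'$, and each determines $j=k-r'-s'\ge k-2r'$. There are then at most $n^j/j!$ choices of new vertices, and at most $(D+1)^{r'}$ choices of endpoints for the surplus edges. Since $k\le2D$, we also have $q^j/j!\le(1+2D/q)^{2r'}q^k/k!$. The total weight is thus at most
\[
\frac1q\sum_k\frac{q^kB_k}{k!}\ \sum_{r'\ge0}\Big(\frac{CD^5M}n\Big)^{r'} .
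\]
By Lemma~\ref{lem:B}, this is at most $(1+o(1/D))S_\kappa(q)/q$ for the first step and at most $1+o(1/D)$ for each later step. There are at most $D$ later steps, so $\E X^2\le(1+o(1))S_\kappa(q)$. This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{thm:tails}}\label{sec:tails}

For part (a), put $W=|\Theta|/\log(e+|\Theta|)$. Then $\|W\|_{L^k}\le Ck$ and $|\Theta|\le CW\log(e+W)$. Since $\log(e+W)\le\log(e+k)+W/k$, we obtain $\|\Theta+G\|_{L^k}\le Ck\log(e+k)$. Now apply (M3) and Theorem~\ref{thm:low}(c).

For part (b), we start from a sparse prior on which AMP does much better than linear methods. We then add a small component that makes every nonlinear polynomial denoiser useless.

\paragraph{The sparse prior.} Let $\pi_0$ put mass $\delta$ at $\delta^{-1/2}$ and mass $1-\delta$ at $0$. Then $Q=1$, $m^2=\delta$, and
\begin{equation}\label{eq:lin}
S_1(q;\pi_0)\le\delta+\frac q{1+q}.
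\end{equation}
We claim that, for small $\delta$,
\begin{equation}\label{eq:sparse}
\SE(q;\pi_0)>q\qquad\text{for all }0\le q\le1-\varepsilon/2 .
\end{equation}
Put $x=q/\delta$ and $J=e^{x/2+\sqrt xG}$. Bayes' formula gives
\[
\frac{\SE(q;\pi_0)}\delta=\E\frac J{\delta J+1-\delta}\ge\E\frac J{1+\delta J}.
\]
For $x\le7$, this is at least $e^x-\delta e^{3x}$, which exceeds $x$ when $\delta<e^{-21}$. For $x\ge7$ and $q<1/4$, restricting to $G\ge0$ gives the lower bound $\frac14\min(e^{x/2},1/\delta)>x$. For $q\ge1/4$, use $\SE(q;\pi_0)\ge\SE(1/4;\pi_0)$, which tends to $1$ as $\delta\to0$. This proves \eqref{eq:sparse}. Fix such a $\delta$ with $\sqrt{2\delta}<\varepsilon$.

\paragraph{The perturbation.} Choose $1<b'<\min(b,2)$. Let $\xi$ have density proportional to $e^{-V}$, where $V(x)=|x|/\log^{b'}(e+|x|)$. On $(0,\infty)$, $V$ increases and $V(x)/x$ decreases, so $|V(x)-V(y)|\le V(x-y)$. By Lemma~\ref{lem:rigid}, $\xi$ is rigid and indeterminate. For large $R$, define
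\[
\pi_R:=(1-R^{-3})\,\pi_0+R^{-3}\,\mathrm{Law}(R\xi).
\]
This prior has nonzero mean and satisfies the tail condition. Its second moment $Q_R$ tends to $1$ as $R\to\infty$.

\paragraph{AMP.} The Bayes denoiser for $\pi_0$ is bounded by $\delta^{-1/2}$. Using it under $\pi_R$ shows that $\SE(q;\pi_R)\ge\SE(q;\pi_0)-O(R^{-2})$, uniformly in $q$. By \eqref{eq:sparse} and compactness, $\qA(\pi_R)\ge1-\varepsilon/2$ for large $R$.

\paragraph{Polynomials.} Let $\|\cdot\|$ be the norm of $L^2(\pi_R)$. Applying (M2) to $\xi$ gives $\sup_{|z|\le R}|g(z)|\le CR^{3/2}\|g\|$ for every polynomial $g$. By Cauchy's estimates, for $R\ge2\delta^{-1/2}$,
\begin{equation}\label{eq:cauchy}
|g'|\le CR^{1/2}\|g\|\quad\text{and}\quad|g''|\le CR^{-1/2}\|g\|\qquad\text{on }[0,\delta^{-1/2}].
\end{equation}
The first bound, together with the rigidity of $\xi$, shows that $\pi_R$ is rigid.

Fix $q>0$. In \eqref{eq:var}, only $g$ with $\|g\|\le2\sqrt{Q_R}$ matter. Let $\E_0$ denote expectation under $\pi_0$, and put $N(g)^2:=\E_0g^2+q^{-1}\E_0(g')^2$. For such $g$, Cauchy--Schwarz on the added component gives
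\[
2\,\E[\Theta g]-\|g\|_q^2\le(1-R^{-3})\big(2\,\E_0[\Theta g]-N(g)^2\big)+O(R^{-1/2}).
\]
Let $g_1$ be the affine Taylor polynomial of $g$ at $0$. By \eqref{eq:var}, $\E_0[\Theta g_1]\le S_1(q;\pi_0)^{1/2}N(g_1)$. By \eqref{eq:cauchy}, the same inequality holds for $g$ up to an additive $O(R^{-1/2})$. Hence
\[
\limsup_{R\to\infty}S_\infty(q;\pi_R)\le S_1(q;\pi_0).
\]

Let $q^*:=\limsup_Rq_+(\pi_R)\le1$. By monotonicity, $q^*\le S_1(q;\pi_0)$ for all $q>q^*$. Then \eqref{eq:lin} gives $(q^*)^2/(1+q^*)\le\delta$, so $q^*\le\sqrt{2\delta}<\varepsilon$. By \eqref{eq:all}, the prior $\pi_R$ has the required properties once $R$ is large. \qed

\appendix

\section{Proof of Proposition \ref{prop:scalar}}\label{app:scalar}

Let $\phi_t$ be the $\mathcal N(0,t)$ density. Let $\mu_t$ be the law of $\Theta+\sqrt t\,G$, with density $p_t$.

We first show that determinacy of $\mu_t$ does not depend on $t$. The tool is a polynomial substitute for a fractional power of a polynomial. We construct it from $L^2$ estimates, in the manner of Demailly's approximation theorem \cite{Dem92}. We use the following form of H\"ormander's theorem \cite[Theorem 4.4.2]{Hor90}: if $\varphi$ is subharmonic on $\C$ and $\int|w|^2e^{-\varphi}<\infty$, then $\bar\partial u=w$ has a solution with $\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|w|^2e^{-\varphi}$.

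\begin{lemma}\label{lem:root}
Let $\nu>0$, and let $F$ be a polynomial with no zeros in the disc $|z-2i|\le1$. There is a polynomial $g$ with $|g(2i)|=|F(2i)|^\nu$ and
\[
|g(z)|^2\le C(1+|z|^2)^3\sup_{|z'-z|\le1}|F(z')|^{2\nu}\qquad(z\in\C),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Choose a branch of $F^\nu$ on the disc. Fix a smooth function $\chi$ that is supported in the interior of the disc and equals $1$ near $2i$. Apply H\"ormander's theorem with $w=F^\nu\bar\partial\chi$ and $\varphi=2\nu\log|F|+2\log|z-2i|$. The integral $\int|w|^2e^{-\varphi}=\int|\bar\partial\chi|^2|z-2i|^{-2}$ is an absolute constant.

The function $g:=\chi F^\nu-u$ is entire and satisfies $\int|g|^2|F|^{-2\nu}(1+|z|^2)^{-3}\le C$. Near $2i$, the function $u$ is holomorphic and $|u|^2/|z-2i|^2$ is integrable, so $u(2i)=0$. The mean value inequality on unit discs gives the pointwise bound. By Liouville's theorem, $g$ is a polynomial.
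\end{proof}

\begin{lemma}\label{lem:var}
Let $\kappa=\infty$. If $\mu_s$ is determinate for one $s>0$, then $\mu_t$ is determinate for all $t>0$.
\end{lemma}

\begin{proof}
For $h\in L^2(\mu_s)$, put $\mathcal Hh(z):=\int h(y)\phi_s(y-z)\,dy$. Let $k:=1+6t/s$. We claim that, for $x\in\R$ and $|\mathrm{Re}\,z-x|\le1$,
\begin{equation}\label{eq:heat}
|\mathcal Hh(z)|^2\le Ce^{(\mathrm{Im}\,z)^2/s}\,p_t(x)^{-k}\,\|h\|^2_{L^2(\mu_s)} .
\end{equation}
Set $w:=\sqrt{2\pi t}\,p_t(x)=\E e^{-(x-\Theta)^2/2t}$ and $r:=\sqrt{2t\log(2/w)}$. Then $\mathbb P(|\Theta-x|\le r)\ge w/2$. With $u=|y-\mathrm{Re}\,z|$, this gives $p_s(y)\ge(w/2)\phi_s(u+r+1)$. Since $(u+r+1)^2\le\frac32u^2+6r^2+6$,
\[
\int\frac{\phi_s(y-\mathrm{Re}\,z)^2}{p_s(y)}\,dy\le\frac Cwe^{3r^2/s}\le C'w^{-k}.
\]
Cauchy--Schwarz now gives \eqref{eq:heat}.

Fix $a>0$. The operator $\mathcal H$ maps polynomials to polynomials, and maps a multiple of $e^{-iay}$ to $e^{-iaz}$. Approximate that multiple by polynomials in $L^2(\mu_s)$, using (M1). By \eqref{eq:heat}, we obtain a polynomial $F$ with no zeros in $|z-2i|\le1$ such that
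\[
|F(2i)|\ge\tfrac12e^{2a},\qquad\sup_{|z-x|\le1}|F(z)|^2\le Ce^{2a}p_t(x)^{-k}\quad(x\in\R),
\]
where $C$ does not depend on $a$. Lemma~\ref{lem:root} with $\nu=1/(2k)$ yields a polynomial $g$ with $|g(2i)|^2\ge\frac12e^{4a\nu}$ and
\[
\|g\|_{L^2(\mu_t)}^2\le Ce^{2a\nu}\int(1+x^2)^3p_t(x)^{1/2}\,dx .
\]
The last integral is finite by Cauchy--Schwarz, because $\mu_t$ has all moments. Letting $a\to\infty$ shows that the conclusion of (M2) fails for $\mu_t$. Hence $\mu_t$ is determinate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Put $t=1/q$. The posterior mean of $\Theta$ given $\Theta+\sqrt t\,G=y$ is $\eta(y)=y+tp_t'(y)/p_t(y)$. We have $S_\kappa(q)=\SE(q)$ exactly when $\eta$ lies in the $L^2(\mu_t)$-closure of the polynomials of degree at most $\kappa$. In the first case of the proposition, this holds by Lemma~\ref{lem:var} and (M1).

In the second case, either $\kappa<\infty$ or, by Lemma~\ref{lem:var}, $\mu_t$ is indeterminate. Every element of the closure then agrees almost everywhere with an entire function, by finite dimensionality or by (M2). Suppose this is true of $\eta$. The density $p_t$ extends to an entire function with $|p_t(z)|\le Ce^{|z|^2/2t}$, and it solves $tp_t'=(\eta-z)p_t$ on $\C$. It therefore has no zeros. By Hadamard's theorem it is the exponential of a quadratic, so $\mu_t$ is Gaussian. This is a contradiction, since a Gaussian law has all moments and is determinate.

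Finally, suppose that $\pi$ is rigid, $\kappa=\infty$ and $\mu_1$ is determinate. For $a>0$, choose polynomials $h_j\to e^{iay}$ in $L^2(\mu_1)$, and set $g_j(x)=\E h_j(x+G)$. Then $g_j'(x)=\E[Gh_j(x+G)]$. Hence $g_j\to e^{-a^2/2}e^{iax}$ and $g_j'\to iae^{-a^2/2}e^{iax}$ in $L^2(\pi)$. Rigidity gives $a\le L$ for every $a>0$, which is impossible.
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}

\begin{lemma}\label{lem:rigid}
Let $\xi$ have all moments and a density $p$ that satisfies the condition in (M4). Suppose that $p=e^{-V}$ outside a compact set, up to a constant factor, where $|V(x)-V(y)|\le w(|x-y|)$ on $\R$ for a non-decreasing function $w$ with $\int_0^\infty w(r)(1+r^2)^{-1}dr<\infty$. Then the laws of $\xi$ and $\xi^2$ are rigid, and $\xi$ is indeterminate.
\end{lemma}

\begin{proof}
Indeterminacy is (M4). By (M2) and Cauchy's estimates, $|g|$, $|g'|$ and $|g''|$ are at most $C\|g(\xi)\|$ on any fixed compact set. To prove that $\xi$ is rigid, it thus suffices to show that $\int|g'|^2e^{-V}\le C\int|g|^2e^{-V}$.

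Let $P_y$ be the Poisson kernel at height $|y|\in(0,1]$. Every polynomial satisfies $\log|g(x+iy)|\le\int P_y(u)\log|g(x+u)|\,du$. Also $\int P_y(u)w(|u|)\,du\le\int P_1(u)w(|u|)\,du<\infty$. Jensen's inequality therefore gives
\[
|g(x+iy)|^2e^{-V(x)}\le C\int P_y(u)\,|g(x+u)|^2e^{-V(x+u)}\,du .
\]
Integrating in $x$, we get $\int|g(x+iy)|^2e^{-V(x)}dx\le C\int|g|^2e^{-V}$. Now $|g'(x)|^2$ is at most the average of $|g|^2$ on the unit circle around $x$, and $V$ changes by at most $w(1)$ over a unit distance. The desired inequality follows.

For $\xi^2$, put $\tilde g(x)=g(x^2)$, so that $g'(x^2)=\tilde g'(x)/(2x)$. In absolute value, this is at most $|\tilde g'(x)|$ for $|x|\ge1$, and at most $\sup_{[-1,1]}|\tilde g''|$ for $|x|\le1$. Hence $\|g'(\xi^2)\|\le C\|\tilde g(\xi)\|=C\|g(\xi^2)\|$.
\end{proof}

Rigidity is preserved by invertible affine maps. For the density proportional to $e^{-|x|^\alpha}$ with $\alpha<1$, Lemma~\ref{lem:rigid} applies with $w(r)=r^\alpha$. For $\alpha\ge1$, use Theorem~\ref{thm:tails}(a).

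For lognormal and Weibull priors, let $\xi=\pm\sqrt\Theta$ with an independent uniform sign. Let $p$ be its density and $V(x)=-\log p(\max(|x|,1))$. We may take $w(r)=C\sqrt r$ for the lognormal, and $w(r)=Cr^{2\alpha}$ for the Weibull law with $\alpha<1/2$. In both cases $\log p$ is integrable near $0$, so the lemma applies.

It remains to treat the Weibull law with $\alpha\ge1/2$. Put $X=\sqrt q\,\Theta+G$. Then $\E e^{2c\sqrt{|X|}}<\infty$ for some $c>0$, and $X\ge G$. Suppose $\psi(X)\in L^2$ is orthogonal to all polynomials in $X$. The function $a\mapsto\E[\psi(X)\cos(a\sqrt X)]$ is analytic on the strip $|\mathrm{Im}\,a|<c$. All its derivatives at $0$ vanish, so it is identically zero. Integrating it against $e^{-a^2/4s}$ over $a\in\R$ gives $\E[\psi(X)e^{-sX}]=0$ for all $s>0$. The bound $X\ge G$ justifies both the analyticity and the use of Fubini's theorem on $\{X<0\}$. By uniqueness of the Laplace transform, $\psi(X)=0$. Polynomials are therefore dense for every $q$, so $S_\infty=\SE$ and $q_-=\qA$. \qed

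\end{document}
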